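\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ds}{\perp_G}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sm}{\setminus}

\title{Simplified Conditional Copulas in Restricted DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an analogue of d-separation for the simplifying assumption. It applies to
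pair-copula Bayesian networks with simplified pair-copulas and integration-free
parental orders. Such orders exist on every DAG with no active cycle and no
interfering v-structures. The criterion asks that each variable be d-separated from
the others or have an integration-free conditional margin. It implies that the
conditional copula is constant for all pair-copulas with positive densities, and it
is necessary for an open dense set of continuous positive densities. When it holds,
the conditional copula is obtained by deleting the conditioning nodes from the
network.
\end{abstract}

\section{Introduction}

Much of the value of a Bayesian network comes from what can be read from its
directed acyclic graph (DAG). Every d-separation gives a conditional independence,
and for typical parameters there are no others \cite{GP,Meek,Pearl}.

In a pair-copula Bayesian network (PCBN) each arc carries a bivariate conditional
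copula, whose conditioning set is fixed by an order on the parents \cite{BC,KC}.
These pair-copulas are usually taken not to depend on the values of the conditioning
variables. This is the \emph{simplifying assumption}, and we make it throughout. It
is a weakening of conditional independence: a conditional copula is required to be
constant, but need not be the independence copula.

The assumption is imposed on one conditional copula per arc. The model determines
exponentially many others, and we ask which of them are constant as well. For special
laws, such as the Gaussian ones, all of them are \cite{SJC}. In general, examples
show that a change of decomposition tends to destroy the property \cite{Nagler}.
This observation motivates the selection heuristics of \cite{Kraus} and the scores
of \cite{Der}. We know of no published criterion that decides the question from the
DAG.

We give one for the restricted DAGs of Derumigny, Horsman and Kurowicka
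\cite{Trails,Restr}. They show that a DAG with no active cycle and no interfering
v-structures has parental orders for which the density is computed without
integration. Fix such orders. For a node $a$ outside a set $K$, let $\partial_K(a)$
be the smallest subset of $K$ that d-separates $a$ from the rest of $K$. Our
criterion for the conditional copula of $X_A$ given $X_K$ is that every $a\in A$
satisfies one of the following conditions:
\begin{enumerate}
\item $a$ is d-separated from $A\sm\{a\}$ by $K$;
\item $\partial_K(a)$ is an initial segment of the parents of $a$;
\item $\partial_K(a)$ consists of a child $v$ of $a$ and of the parents of $v$ that
precede $a$.
\end{enumerate}
The last two conditions say that the conditional margin of $X_a$ is one of those
that the network computes without integration.

Theorem~\ref{thm:main} shows that the criterion is sound for all pair-copulas with
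positive densities, and complete for generic ones. Here ``generic'' refers to an open
dense set of continuous positive densities, which contains almost every polynomial
choice of large enough degree. We do not claim completeness within a prescribed
parametric family. The theorem also identifies the constant copula: it is the copula
of $X_A$ in the network from which $K$ has been deleted.

There are two applications. Variables with integration-free conditional margins can
be simulated jointly and exactly given $X_K$ (Corollary~\ref{cor:sim}). With generic
pair-copulas and exact tests, an integration-free network can be recovered by
polynomially many bivariate operations and unconditional independence tests, whatever
its degrees (Theorem~\ref{thm:learn}).

Section~\ref{sec:graphs} fixes the notation. Section~\ref{sec:free} proves that
integration-free margins that are separately d-separated from $K$ are jointly
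independent of $X_K$, which gives soundness. Section~\ref{sec:pairs} obtains a
necessary condition, valid in every DAG, by perturbing the pair-copulas at a sink.
The main results are in Section~\ref{sec:main}.

\section{Directed graphs and pair-copulas}\label{sec:graphs}

Let $G=(V,E)$ be a DAG. A \textbf{sink} is a node without children. An
\textbf{active cycle} is a chordless cycle of length at least four in the skeleton
that has exactly one converging connection. Five nodes form \textbf{interfering
v-structures} if $v_1\to v_3\leftarrow v_2$, $v_1\to v_4\leftarrow v_3$ and
$v_2\to v_5\leftarrow v_3$, while $v_1\to v_5$ and $v_2\to v_4$ are absent. As in
\cite{Restr}, we call $G$ \textbf{restricted} if it contains neither configuration.

A \textbf{walk} is a trail in which nodes and arcs may repeat. It is a
\textbf{$K$-walk} if its converging connections are at nodes of $K$ and its serial
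and diverging connections are at nodes outside $K$. Two distinct nodes outside $K$
are d-connected given $K$ if and only if a $K$-walk joins them \cite{Shachter}. We
write $A\ds B\mid K$ for d-separation, which holds by convention when $A$ or $B$ is
empty. It satisfies decomposition, weak union, contraction, intersection and
composition \cite{Pearl}. Two observations will be used often.
\begin{itemize}
\item[(W1)] If $w\to v$ and $w\notin K$, then putting $v$ in front of a $K$-walk
from $w$ gives a $K$-walk from $v$.
\item[(W2)] A sink outside $K$ is never an inner node of a $K$-walk.
\end{itemize}

\begin{definition}[Boundary]
For $a\notin K$, the \textbf{boundary} $\partial_K(a)$ is the set of nodes of $K$
that are reached from $a$ by a $K$-walk.
\end{definition}

\begin{lemma}\label{lem:bd}
Let $a\notin K$ and $S\subseteq K$. Then $a\ds K\sm S\mid S$ if and only if
$\partial_K(a)\subseteq S$. In that case $\partial_S(a)=\partial_K(a)$.
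\end{lemma}

\begin{proof}
Cutting a walk at its first visit to $k$ shows that $k\in\partial_K(a)$ if and only
if $a$ and $k$ are d-connected given $K\sm\{k\}$. The equivalence then follows from
weak union and intersection. Suppose that $a\ds K\sm S\mid S$. By contraction and
decomposition, a set $S'\subseteq S$ satisfies $a\ds K\sm S'\mid S'$ if and only if
it satisfies $a\ds S\sm S'\mid S'$. The smallest such sets are $\partial_K(a)$ and
$\partial_S(a)$.
\end{proof}

A \textbf{structure} $\St$ is a DAG together with a total order on each parent set
$\pa(v)$. The parents of $v$ that precede $w$ form the set $\pa(v\downarrow w)$.
Initial segments of $\pa(v)$ may be empty or equal to $\pa(v)$. We write $\St-D$ for
the structure induced on $V\sm D$.

Continuous univariate margins play no role here, so all variables $X_v$ are uniform on
$[0,1]$. For $a\notin K$, put
\[
U_{a|K}=F_{a|K}(X_a\mid X_K),
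\]
where $F_{a|K}$ is the conditional distribution function. This variable is uniform and
independent of $X_K$.

A PCBN on $\St$ assigns a positive bivariate copula density to each arc. Its
variables are constructed with parents before children. Let $v$ have ordered parents
$p_1,\dots,p_m$, let $P_k=\{p_1,\dots,p_k\}$, let $c_k$ be the density on
$p_k\to v$, and put $h_k(t\mid q)=\int_0^t c_k(q,s)\,ds$. Then $X_v$ is defined by
\begin{equation}\label{eq:cascade}
Q_k=U_{p_k|P_{k-1}},\qquad T_0=X_v,\qquad T_k=h_k(T_{k-1}\mid Q_k)\quad(1\le k\le m),
\end{equation}
where $T_m$ is uniform and independent of the earlier variables. The following
properties are standard \cite{BC,KC} and follow directly from \eqref{eq:cascade}.
\begin{itemize}
\item[(P1)] The density of $X_v$ given the earlier variables is
$\prod_k c_k(Q_k,T_{k-1})$. So d-separation implies conditional independence, and
$U_{a|K}=U_{a|\partial_K(a)}$.
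\item[(P2)] We have $T_k=U_{v|P_k}$ and
$\widetilde Q_k:=U_{p_k|P_{k-1}\cup\{v\}}=\int_0^{Q_k}c_k(q,T_{k-1})\,dq$. Both
$T_{k-1}$ and $\widetilde Q_k$ are functions of $(Q_k,\dots,Q_m,T_m)$, and these
functions involve only $c_k,\dots,c_m$.
\item[(P3)] If every arc that meets $D$ has density $1$, then $X_D\ind X_{V\sm D}$
and $X_{V\sm D}$ follows the PCBN on $\St-D$.
\end{itemize}
If $v$ is a sink, it can be constructed last. Then $X_{V\sm\{v\}}$ follows the PCBN
on $\St-v$ and is independent of $T_m$.

\begin{definition}[Simplified]
For disjoint $A$ and $K$, we say that $(A\mid K)$ is \textbf{simplified} if the
copula of $X_A$ given $X_K=x$ is the same for almost every $x$. Equivalently
\cite{KS},
\[
(U_{a|K})_{a\in A}\ind X_K .
\]
\end{definition}

\section{Integration-free margins}\label{sec:free}

\begin{definition}[Basic pair]\label{def:basic}
A pair $(a,S)$ is \textbf{basic} if $S$ is an initial segment of $\pa(a)$, or if
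$S=\pa(v\downarrow a)\cup\{v\}$ for a child $v$ of $a$. The margin $U_{a|K}$ is
\textbf{integration-free} if $(a,\partial_K(a))$ is basic. The structure is
\textbf{integration-free} if $U_{w|\pa(v\downarrow w)}$ is integration-free for every
arc $w\to v$.
\end{definition}

There are $|V|+2|E|$ basic pairs, and each satisfies $\partial_S(a)=S$. Their
variables are the $T_k$ and $\widetilde Q_k$ of (P2). In an integration-free
structure, each $Q_k$ is the variable of a basic pair with at most $k-1$ conditioning
nodes. All these variables are then obtained by composing the conditional distribution
functions of the pair-copulas. The next lemma puts the existence theorem of
\cite{Restr} in this form.

\begin{lemma}\label{lem:exist}
Every restricted DAG has parental orders that make it an integration-free structure.
\end{lemma}

\begin{proof}
In \cite[Definitions 3.3--3.5]{Restr}, $U_{a|K}$ has a \emph{proper recursion} if
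$K=\emptyset$, or if there is $k\in K$ such that $U_{a|K\sm\{k\}}$ and
$U_{k|K\sm\{k\}}$ have one and
\begin{itemize}
\item[(a)] $a\ds k\mid K\sm\{k\}$, or
\item[(b)] $\{a,k\}=\{w,v\}$ for an arc $w\to v$, and $K\sm\{k\}=S\sqcup J$ with
$S=\pa(v\downarrow w)$ and $v\ds J\mid S\cup\{w\}$.
\end{itemize}
By \cite[Lemma 3.1 and Theorem 4.1]{Restr}, a restricted DAG has orders for which
every $U_{w|\pa(v\downarrow w)}$ has a proper recursion. We check by induction on
$|K|$ that a margin with a proper recursion is integration-free.

In case (a), $\partial_K(a)=\partial_{K\sm\{k\}}(a)$. In case (b), no node of $J$ is
adjacent to $v$. The basic pair $(v,\partial_{S\cup J}(v))$ therefore involves no
child of $v$, so $\partial_{S\cup J}(v)\subseteq\pa(v)$ and $v\ds J\mid S$. By (W1)
also $w\ds J\mid S$. Hence $a\ds J\mid S\cup\{k\}$, and $\partial_K(a)=S\cup\{k\}$
gives a basic pair.
\end{proof}

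We call a basic pair $(a,S)$ \textbf{$K$-free} if $a\notin K$ and
$a\ds K\sm S\mid S$. The set $S$ need not be contained in $K$. For such a pair
$U_{a|S}=U_{a|S\cup K}$, which is independent of $X_K$. The next theorem shows that
this independence holds jointly.

\begin{theorem}\label{thm:joint}
Consider a PCBN on an integration-free structure, and let $K\subseteq V$. The vector
of all variables $U_{a|S}$, with $(a,S)$ basic and $K$-free, is independent of $X_K$.
Its law does not depend on the pair-copulas of the arcs that meet $K$.
\end{theorem}

\begin{proof}
We use induction on $|V|$, for all $K$ at once. Let $v$ be a sink, with the notation
of \eqref{eq:cascade}, and put $K'=K\sm\{v\}$. By (W2), d-separations that do not
involve $v$ are the same in $G$ and $G-v$. Hence $\St-v$ is integration-free. We call
its basic pairs \emph{old}. The remaining basic pairs of $\St$ are \emph{new}: they
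are $(v,P_k)$ and $(p_k,P_{k-1}\cup\{v\})$.

Call $k\in\{0,\dots,m\}$ \emph{good} if none of $p_{k+1},\dots,p_m$ lies in $K$ and
\[
\{p_{k+1},\dots,p_m\}\ds K'\sm P_k\mid P_k .
\]
The index $m$ is good. By weak union, the good indices form an interval
$\{r,\dots,m\}$.

If $(v,P_k)$ is $K$-free, then $v\notin K$, and $k$ is good by (W1). If
$(p_k,P_{k-1}\cup\{v\})$ is $K$-free, then $k-1$ is good. Indeed, for $s\ge k$ the
walk $p_k\to v\leftarrow p_s$ is a $(P_{k-1}\cup\{v\})$-walk, and it can be continued
by any $P_{k-1}$-walk from $p_s$ to $K'\sm P_{k-1}$. So the variables of the new
$K$-free pairs are among
\begin{equation}\label{eq:new}
T_r,\dots,T_m,\quad \widetilde Q_{r+1},\dots,\widetilde Q_m .
\end{equation}

\noindent\underline{Case 1: $v\notin K$.}
Let $k>r$ and $S=\partial_{P_{k-1}}(p_k)$. Since $\St$ is integration-free,
$(p_k,S)$ is an old basic pair, with variable $Q_k$. It is $K$-free, by contraction of
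$p_k\ds P_{k-1}\sm S\mid S$ and $p_k\ds K\sm P_{k-1}\mid P_{k-1}$.

By (P2), the variables \eqref{eq:new} are therefore functions of $T_m$ and of the
variables of old $K$-free pairs. These functions involve only $c_{r+1},\dots,c_m$,
whose arcs do not meet $K$. As $T_m\ind X_{V\sm\{v\}}$, both claims follow from the
induction hypothesis.

\smallskip
\noindent\underline{Case 2: $v\in K$.}
Put $K^*=K'\cup\pa(v)$. If an old pair $(a,S)$ is $K$-free, then $a\ds v\mid S$. So
$a\notin\pa(v)$, and $a\ds\pa(v)\sm S\mid S$ by (W1). Thus $(a,S)$ is $K^*$-free in
$\St-v$.

Let $Y$ be the vector of the variables of these old pairs. By induction,
$Y\ind X_{K^*}$, and the law of $Y$ does not depend on the arcs that meet $K$. Since
$X_v$ is a function of $X_{\pa(v)}$ and $T_m$, we also have $Y\ind X_{K^*\cup\{v\}}$.

The variables of the new $K$-free pairs are components of
$Z=(\widetilde Q_{r+1},\dots,\widetilde Q_m)$, which is a function of
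$X_{K^*\cup\{v\}}$. Because $r$ is good, $(Q_{r+1},\dots,Q_m,T_m)$ is independent of
$X_{K'\cup P_r}$. By (P2), so is $(T_r,Z)$. The components of $(T_r,Z)$ are
independent and uniform, since they form the Rosenblatt transform of
$(X_v,X_{p_{r+1}},\dots,X_{p_m})$ given $X_{P_r}$. Finally, $X_K$ is a function of
$(X_{K'\cup P_r},T_r)$. So $Z$ is uniform on its cube and independent of $X_K$.
Hence $Y$, $Z$ and $X_K$ are mutually independent, and both claims follow.
\end{proof}

\section{About simplified pairs in arbitrary DAGs}\label{sec:pairs}

In this section $\St$ is any structure. Let $\Cc$ be the set of continuous, strictly
positive copula densities on $[0,1]^2$, with the uniform norm. An
\textbf{assignment} is an element of $\Cc^E$. Its joint density is continuous and
positive on the closed cube. Conditional laws are therefore defined at every point, and
a simplified conditional copula is constant everywhere.

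A \textbf{statement} is an assertion of the form ``$X_i\ind X_j\mid X_K$'' or
``$(i,j\mid K)$ is simplified''. It is \textbf{universal} if it holds for every
assignment. An assignment is \textbf{faithful} if it satisfies only universal
statements. A function on a closed cube is called \textbf{analytic} if it is
real-analytic on a neighbourhood of the cube.

The following lemma follows the pattern of Meek's theorem on faithfulness
\cite{Meek}; see \cite{BFM} for topological versions of that theorem.

\begin{lemma}\label{lem:generic}
\begin{itemize}
\item[(i)] The faithful assignments form an open dense subset of $\Cc^E$. For every
large enough $d$, Lebesgue-almost every assignment of polynomials of degree at most $d$
is faithful.
\item[(ii)] The statement $X_i\ind X_j\mid X_K$ is universal if and only if
$i\ds j\mid K$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The conditional copula $C_{ij|K}(u,v\mid x)$ is obtained from the pair-copulas by
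products, compositions, integrations over compact intervals, divisions by positive
functions, and inversions of distribution functions with positive density. It
therefore depends continuously on the assignment. For polynomial assignments of degree
at most $d$, it is analytic in $(u,v,x)$ and in the coefficients, which range over a
convex open subset of an affine space.

Each statement is a family of equations, either $C_{ij|K}(u,v\mid x)=uv$ or
$C_{ij|K}(u,v\mid x)=C_{ij|K}(u,v\mid x')$. So it holds on a closed set. Polynomials
are dense in $\Cc$, by Bernstein approximation of the copula. A statement that is not
universal thus fails for some polynomial assignment. By analyticity it fails almost
everywhere in each larger degree. There are finitely many statements, and (i) follows.

(ii) One direction is (P1). If $i$ and $j$ are d-connected given $K$, some
nondegenerate Gaussian law that factorizes along $G$ violates the independence
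\cite{GP,Meek}. Its copula is a PCBN on $\St$ with Gaussian pair-copulas. The
densities of their Bernstein approximations lie in $\Cc$ and converge locally
uniformly on $(0,1)^2$.

The resulting joint densities converge in $L^1$, by induction on the nodes. Indeed,
suppose that the density of the earlier variables converges in $L^1$. Along
subsequences, this density and the functions $Q_k$ then converge almost everywhere. So
do the $T_k$ and the product in (P1), and Scheff\'e's lemma applies. The identity
$f_{ijK}f_K=f_{iK}f_{jK}$ between marginal densities passes to $L^1$ limits. It
therefore fails for one of the approximations.
\end{proof}

The next lemma says that the laws with a given copula contain no line segment, unless
that copula is the independence copula.

\begin{lemma}\label{lem:mix}
Let $\mu_0$ and $\mu_1$ have positive analytic densities on $[0,1]^2$. Suppose that
all their mixtures have the same copula $C$, and that $C(u,v)\not\equiv uv$. Then
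$\mu_0=\mu_1$.
\end{lemma}

\begin{proof}
After an analytic change of each coordinate, $\mu_0$ has uniform margins. Write the
marginal distribution functions of $\mu_1$ as $u+\alpha(u)$ and $v+\beta(v)$, so that
$\alpha(0)=\beta(0)=0$. It suffices to show that $\alpha=\beta=0$.

By assumption, $C(u+\lambda\alpha(u),v+\lambda\beta(v))$ is affine in
$\lambda\in[0,1]$. Its second derivative at $0$ gives
\begin{equation}\label{eq:ruled}
\alpha(u)^2C_{uu}+2\alpha(u)\beta(v)C_{uv}+\beta(v)^2C_{vv}=0 .
\end{equation}
If exactly one of $\alpha,\beta$ vanishes identically, then $C_{uu}\equiv0$ or
$C_{vv}\equiv0$. This forces $C(u,v)=uv$, which is excluded.

If neither vanishes identically, write $\alpha(u)=\alpha_pu^p+O(u^{p+1})$ with
$\alpha_p\ne0$ and $p\ge1$. The coefficient of $u^p$ in \eqref{eq:ruled} is
\[
2\alpha_p\beta(v)C_{uv}(0,v)+\beta(v)^2\gamma(v)=0,
\]
with $\gamma$ continuous. Divide by $\beta(v)$, which is nonzero for small $v>0$, and
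let $v\to0$. We get $C_{uv}(0,0)=0$, contrary to positivity.
\end{proof}

We now examine a sink of $G$, first when it belongs to the conditioning set and then
when it belongs to the pair.

\begin{lemma}\label{lem:sinkK}
Suppose that $(i,j\mid K)$ is universally simplified and that $i,j$ are d-connected
given $K$. If $z\in K$ is a sink, then $z\ds\{i,j\}\mid K\sm\{z\}$.
\end{lemma}

\begin{proof}
Put $K'=K\sm\{z\}$ and use \eqref{eq:cascade} at $z$. Fix a faithful polynomial
assignment $c^\circ$ and a value $x$ of $X_{K'}$. Only the pair-copulas into $z$ will
be changed.

For polynomials $g_1,\dots,g_m$ that are positive on $[0,1]$, reweight the law of
$X_{V\sm\{z\}}$ given $X_{K'}=x$ by $\prod_kg_k(Q_k)$. Let $\mu_g$ be the resulting
law of $(X_i,X_j)$, and let $\mu$ be the law without reweighting. All these laws have
positive analytic densities.

First, $\mu_g$ and $\mu$ have the same copula. To see this, normalize $g_k$ to have
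integral $1$ and put
\[
c_k(q,t)=1+(g_k(q)-1)\chi(t).
\]
Here $\chi$ is continuous with integral $0$, $\chi(0)=1$, $\chi(1)=0$ and
$-\delta\le\chi\le1$. For small $\delta$ we have $c_k\in\Cc$. When $X_z=0$ every $T_k$
is $0$, and when $X_z=1$ every $T_k$ is $1$. By (P1), the laws of $(X_i,X_j)$ given
$X_K=(x,0)$ and $X_K=(x,1)$ are $\mu_g$ and $\mu$. Their copulas agree by
universality.

Taking $g_k=c_k^\circ(\cdot,0)$ shows that this common copula is the constant
conditional copula of $(X_i,X_j)$ given $X_K$ under $c^\circ$. By faithfulness it is
not the independence copula.

If $g$ and $g'$ differ in one component, every mixture of $\mu_g$ and $\mu_{g'}$ is
again of the form $\mu_{g''}$. Lemma~\ref{lem:mix} gives $\mu_g=\mu_{g'}$, and hence
$\mu_g=\mu$ for all $g$. The products $\prod_kg_k$ span all polynomials, and $x$ was
arbitrary. Therefore
\[
(Q_1,\dots,Q_m)\ind(X_i,X_j)\mid X_{K'} .
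\]
Under $c^\circ$, the variable $X_z$ is a function of $Q_1,\dots,Q_m$ and of the
independent variable $T_m$. So $X_z\ind(X_i,X_j)\mid X_{K'}$, and faithfulness gives
the d-separation.
\end{proof}

\begin{lemma}\label{lem:sinkj}
Suppose that $(i,j\mid K)$ is universally simplified and that $i,j$ are d-connected
given $K$. If $j$ is a sink, then $\partial_K(j)$ is an initial segment of $\pa(j)$.
\end{lemma}

\begin{proof}
Use \eqref{eq:cascade} at $j$, and let $P$ be the longest initial segment of $\pa(j)$
contained in $K$. Then $P\subseteq\partial_K(j)$. Also $P\ne\pa(j)$, because $j$ is
d-connected to $i$. Write $P=P_{k-1}$ and $l=p_k\notin K$, and abbreviate
\[
Q=Q_k,\qquad T=T_{k-1},\qquad T'=T_k,\qquad c=c_k,\qquad h=h_k .
\]
Given $X_K$, the variables $Q$ and $T$ are increasing functions of $X_l$ and $X_j$
respectively.

Suppose that $\partial_K(j)\ne P$, and fix a faithful polynomial assignment. Then $T$
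is not independent of $X_K$, so $H(t\mid x)=\PP(T\le t\mid X_K=x)$ depends on $x$.
Choose $x_0,x_1$ and an open interval $I\subset(0,1)$ with
\begin{equation}\label{eq:disjoint}
H(I\mid x_0)\cap H(I\mid x_1)=\emptyset .
\end{equation}

\noindent\emph{Step 1: a perturbation inside $I$ leaves the conditional copula
unchanged.}
Let $\varphi$ be continuous with integral $0$, and let $\Psi$ be smooth with compact
support in $I$. Replace $c$ by $c+\varepsilon\varphi(q)\Psi'(t)$, which lies in $\Cc$
for small $|\varepsilon|$. By (P2), the law of $(X_{V\sm\{j\}},T')$ does not change.
The event $\{T\le t\}$ becomes
\[
B_{\varepsilon,t}=\{T'\le h(t\mid Q)+\varepsilon\varphi(Q)\Psi(t)\}.
\]
Let $C_\varepsilon$ be the conditional copula of $(X_i,T)$ given $X_K$. It is constant
by universality. For $t\notin I$, the event $B_{\varepsilon,t}$ does not depend on
$\varepsilon$. Conditioning on $X_K=x_0$ shows that
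$C_\varepsilon(\cdot,v)=C_0(\cdot,v)$ for $v\notin H(I\mid x_0)$. The same holds with
$x_1$, so $C_\varepsilon=C_0$ by \eqref{eq:disjoint}. Thus, for all $x,y,t$,
\begin{equation}\label{eq:inv}
\PP(X_i\le y,\ B_{\varepsilon,t}\mid X_K=x)
=C_0\big(F_{i|K}(y\mid x),\ \PP(B_{\varepsilon,t}\mid X_K=x)\big).
\end{equation}

\noindent\emph{Step 2: differentiation.}
Fix $x$, $y$ and $t\in I$, and take $\Psi(t)\neq0$. Let $\rho(q,s)$ be the density of
$(Q,T')$ given $X_K=x$. It is continuous and positive because $l\notin K$. Put
\[
\pi(q,s)=\PP(X_i\le y\mid Q=q,\ T'=s,\ X_K=x).
\]
This function is continuous if $l\ne i$, and is an indicator function of $q$ if $l=i$.
Let $\kappa$ be the derivative of $C_0$ in its second argument at
$(F_{i|K}(y\mid x),H(t\mid x))$, and set
\[
\Delta(q)=\big(\pi(q,h(t\mid q))-\kappa\big)\,\rho(q,h(t\mid q)).
\]
Differentiating \eqref{eq:inv} at $\varepsilon=0$, once in $\varepsilon$ and once in
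$t$, gives
\[
\int_0^1\varphi(q)\Delta(q)\,dq=0,\qquad\int_0^1c(q,t)\Delta(q)\,dq=0 .
\]
The first identity holds for every $\varphi$ with integral $0$, so $\Delta$ is almost
everywhere constant. By the second, the constant is $0$. Hence, for $t\in I$ and all
$x,y$,
\begin{equation}\label{eq:noq}
\PP(X_i\le y\mid Q=q,\ T=t,\ X_K=x)\quad\text{does not depend on }q .
\end{equation}

\noindent\emph{Step 3: contradiction.}
If $l=i$, then \eqref{eq:noq} is false for $0<y<1$. If $l\ne i$, the probability in
\eqref{eq:noq} is analytic in $t$, so \eqref{eq:noq} holds for all $t$. This means
that $X_i\ind X_l\mid X_{K\cup\{j\}}$. However, a $K$-walk from $i$ to the sink $j$,
followed by the step $j\leftarrow l$, is a $(K\cup\{j\})$-walk from $i$ to $l$. This
contradicts faithfulness.
\end{proof}

These two lemmas allow us to remove sinks one at a time. The property that survives
the removals is the following.

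\begin{definition}[Anchored node]
A node $a\notin K$ is \textbf{anchored} for $K$ if
\begin{itemize}
\item[(a)] $\partial_K(a)$ is an initial segment of $\pa(a)$, or
\item[(b)] $a$ has a child $v$ such that $S=\pa(v\downarrow a)$ satisfies
$\partial_K(a)\subseteq S$ and $a\ds S\sm K\mid K$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:lift}
Let $a\notin K\cup D$. Suppose that every node of $D$ is a sink outside $K$ or is not
reached from $a$ by a $K$-walk. Then the $K$-walks from $a$ that end outside $D$ are
exactly the $(K\sm D)$-walks from $a$ in $G-D$. If $a$ is anchored for $K\sm D$ in
$\St-D$, then it is anchored for $K$ in $\St$.
\end{lemma}

\begin{proof}
The first claim follows from (W2), and it shows that $a$ has the same boundary in both
graphs. A parent of $a$ is reached from $a$ and is not a sink, so it is not in $D$.
Hence (a) carries over. For (b), a node of $\pa(v\downarrow a)\cap D$ is not a sink,
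so it is not reached from $a$. Hence (b) carries over too.
\end{proof}

\begin{proposition}\label{prop:anchor}
In any structure, suppose that $(i,j\mid K)$ is universally simplified and that $i,j$
are d-connected given $K$. Then $i$ and $j$ are anchored for $K$.
\end{proposition}

\begin{proof}
We use induction on $|V|$. Let $z$ be a sink.

\smallskip
\noindent\underline{Case 1: $z\notin\{i,j\}$.}
If $z\in K$, then by Lemma~\ref{lem:sinkK} no $K$-walk from $i$ or $j$ reaches $z$.
Whether or not $z\in K$, Lemma~\ref{lem:lift} therefore applies to $i$ and to $j$ with
$D=\{z\}$. In particular, $i$ and $j$ are d-connected given $K\sm\{z\}$ in $G-z$. By
(P3), $(i,j\mid K\sm\{z\})$ is universally simplified in $\St-z$. We conclude by
induction and Lemma~\ref{lem:lift}.

\smallskip
\noindent\underline{Case 2: $z\in\{i,j\}$, say $z=j$.}
By Lemma~\ref{lem:sinkj}, $P=\partial_K(j)$ is an initial segment of $\pa(j)$, so $j$
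is anchored. The set $R=\pa(j)\sm P$ is disjoint from $K$, and (W1) gives
\begin{equation}\label{eq:R}
\partial_K(w)\subseteq P\qquad(w\in R).
\end{equation}
A $K$-walk from $j$ to $i$ has its second node in $R$. So there is a first node
$b\in R$ that equals $i$ or is d-connected to $i$ given $K$. Let $L$ be the set of
nodes of $R$ before $b$. Then $\pa(j\downarrow b)=P\cup L$ and $i\ds L\mid K$. If
$b=i$, then \eqref{eq:R} shows that $i$ is anchored, through its child $j$.

Suppose that $b\ne i$, and put $D=L\cup\{j\}$. We show that $(i,b\mid K)$ is
universally simplified in $\St-D$. Take any assignment on $\St-D$. Give density $1$ to
the arcs that meet $D$, except for $b\to j$. Give that arc the density
$1+\varepsilon\varphi(q)\varphi(t)$, where $\varphi\ne0$ is continuous with integral
$0$ and $\varepsilon>0$ is small.

By (P3) and \eqref{eq:R}, $U_{b|P\cup L}=U_{b|P}=U_{b|K}$. So the density of $X_j$
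given the other variables is $1+\varepsilon\varphi(U_{b|K})\varphi(x_j)$. In
particular $U_{j|K}=X_j$, and for every bounded $g$,
\[
\EE\big[g(U_{i|K})\varphi(U_{j|K})\mid X_K\big]
=\varepsilon\|\varphi\|_2^2\;\EE\big[g(U_{i|K})\varphi(U_{b|K})\mid X_K\big].
\]
The left side is constant. As $g$ and $\varphi$ are arbitrary and $U_{i|K}\ind X_K$,
we get $(U_{i|K},U_{b|K})\ind X_K$, as required.

Lemma~\ref{lem:lift} applies to $i$ and $D$, so $i$ and $b$ are d-connected given $K$
in $G-D$. By induction $i$ is anchored in $\St-D$, and hence in $\St$.
\end{proof}

\section{Properties of conditional copulas in restricted DAGs}\label{sec:main}

We can now prove the main theorem. By Lemma~\ref{lem:exist} it applies, with suitable
parental orders, to every restricted DAG.

\begin{theorem}\label{thm:main}
Let $\St$ be an integration-free structure, and let $A,K\subseteq V$ be disjoint. The
following are equivalent.
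\begin{itemize}
\item[(i)] For every $a\in A$, either $a\ds A\sm\{a\}\mid K$ or $U_{a|K}$ is
integration-free.
\item[(ii)] $(A\mid K)$ is simplified for all pair-copulas with positive densities.
\item[(iii)] $(A\mid K)$ is simplified for at least one faithful assignment.
\end{itemize}
When these hold, the conditional copula of $X_A$ given $X_K$ is the copula of $X_A$ in
the PCBN on $\St-K$ with the same pair-copulas.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $A_1$ be the set of nodes $a\in A$ for which $U_{a|K}$ is
integration-free. For $a\in A_1$, the pair $(a,\partial_K(a))$ is basic and $K$-free,
and its variable is $U_{a|K}$. Theorem~\ref{thm:joint} gives
$(U_{a|K})_{a\in A_1}\ind X_K$. For $a\in A\sm A_1$, the d-separation shows that
$U_{a|K}$ is independent of $(X_K,X_{A\sm\{a\}})$. Hence $(U_{a|K})_{a\in A}\ind X_K$.

By Theorem~\ref{thm:joint} again, the law of this vector does not change if the arcs
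that meet $K$ are given density $1$. After that change, (P3) shows that $U_{a|K}=X_a$
and that $X_{V\sm K}$ follows the PCBN on $\St-K$. This proves the last assertion.

(ii)$\Rightarrow$(iii). Faithful assignments exist by Lemma~\ref{lem:generic}.

(iii)$\Rightarrow$(i). Let $a\in A$ be d-connected to some $b\in A\sm\{a\}$ given $K$.
Then $(a,b\mid K)$ is simplified for a faithful assignment, and hence universally. By
Proposition~\ref{prop:anchor}, $a$ is anchored. In case (a) of the definition,
$(a,\partial_K(a))$ is basic. In case (b), two applications of Lemma~\ref{lem:bd} give
\[
\partial_K(a)=\partial_{K\cup S}(a)=\partial_S(a),\qquad S=\pa(v\downarrow a).
\]
The pair $(a,\partial_S(a))$ is basic because $\St$ is integration-free.
\end{proof}

Condition (i) is checked by one graph search from each node of $A$. As an example,
take the DAG of \cite[Figure 1]{Trails}, with ordered parents
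\[
\pa(2)=(1),\quad\pa(4)=(1,2),\quad\pa(5)=(2,3),\quad\pa(6)=(3),\quad\pa(7)=(1,2,6).
\]
This structure is integration-free. For $K=\{1\}$, the nodes $3$ and $6$ have empty
boundary, while $2,4,5,7$ have boundary $\{1\}$. Only $5$ fails to give a basic pair.
So the five-dimensional copula of $(X_2,X_3,X_4,X_6,X_7)$ given $X_1$ is always
constant. For faithful assignments, no pair that contains $X_5$ has a constant copula
given $X_1$, and $(4,7\mid2)$ is not simplified either.

\begin{remark}\label{rem:sharp}
The hypothesis on $\St$ cannot be weakened. If $\St$ is not integration-free, then (i)
fails for $(w,v\mid\pa(v\downarrow w))$ for some arc $w\to v$, although this copula is
constant by construction.

Soundness can fail too. Take $\pa(3)=(1,2)$, $\pa(4)=(2,3)$ and $K=\{2\}$. Both
$(1,\emptyset)$ and $(4,\{2\})$ are basic, so (i) holds for $A=\{1,4\}$. If
$(1,4\mid2)$ were universally simplified, then so would be $(1,3\mid2)$ in $\St-4$, by
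Case 2 of the proof of Proposition~\ref{prop:anchor}. This contradicts
Lemma~\ref{lem:sinkj}.
\end{remark}

\begin{corollary}
For a faithful assignment on an integration-free structure, $(A\mid K)$ is simplified
if and only if $(a,b\mid K)$ is simplified for all distinct $a,b\in A$.
\end{corollary}

\begin{proof}
Condition (i) holds for $A$ if and only if it holds for all pairs in $A$.
\end{proof}

A Gaussian vector can be conditioned by correcting each coordinate of an unconditional
sample; this is conditioning by kriging \cite{CD}. The next corollary is a copula
version of that method.

\begin{corollary}\label{cor:sim}
Let the structure and the margins $U_{a|K}$, $a\in A$, be integration-free. Let $X'$
be drawn from the network, with corresponding variables $U'_{a|K}$. For almost every
$x$, the vector
\[
\big(F_{a|K}^{-1}(U'_{a|K}\mid x)\big)_{a\in A}
\]
has the law of $X_A$ given $X_K=x$. It is computed using only the conditional
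distribution functions of the pair-copulas and their inverses.
\end{corollary}

\begin{proof}
The vector has the correct margins, and it has the correct copula by
Theorem~\ref{thm:main}. By (P2) and induction on $|\partial_K(a)|$, the map
$F_{a|K}(\cdot\mid x)$ is a composition of conditional distribution functions of
pair-copulas. Their conditioning arguments are integration-free margins evaluated at
$x$.
\end{proof}

Kraus and Czado \cite{Kraus} proposed to guide the choice of a structure by tests of
the simplifying assumption. Theorem~\ref{thm:main} bounds the number of tests that can
succeed, and so turns this idea into an exact procedure for restricted DAGs. The
\textbf{label} of an arc $w\to v$ is $(\{w,v\},\pa(v\downarrow w))$.

\begin{theorem}\label{thm:learn}
Let $X$ follow a faithful assignment on an unknown integration-free structure, and put
$M=|V|+2|E|$. Suppose that we can exactly compute the conditional distribution
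functions of a pair of random variables, and exactly test the independence of two
random vectors. Then $O(M^2)$ computations and $O(M^4)$ tests recover all labels and
their pair-copulas, and from them a PCBN with the law of $X$.
\end{theorem}

\begin{proof}
We keep a list $\Ll$ of pairs $(a,S)$ for which $U_{a|S}$ is known, starting with the
pairs $(a,\emptyset)$. Consider two entries $(a,S)$ and $(b,S')$, with $a\ne b$ both
outside $K=S\cup S'$. We \emph{accept} them if
\[
(U_{a|S},U_{b|S'})\ind X_K\qquad\text{and}\qquad U_{a|S},\ U_{b|S'}\text{ are dependent}.
\]
The two variables then equal $U_{a|K}$ and $U_{b|K}$. The conditional distribution
functions of their bivariate law give $U_{a|K\cup\{b\}}$ and $U_{b|K\cup\{a\}}$, and we
add these to $\Ll$. We continue until all pairs of entries have been examined.

\smallskip
\noindent\emph{Size of the list.}
We show by induction that every entry satisfies $\partial_S(a)=S$. For accepted
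entries, faithfulness and Lemma~\ref{lem:bd} give $\partial_K(a)=S$ and
$\partial_K(b)=S'$. By Theorem~\ref{thm:main}, both entries are basic. So each node of
$S$ is reached from $a$ by a walk $a\leftarrow p$, $a\to v$ or $a\to v\leftarrow p$
with $v\in S$, and likewise for $S'$ and $b$. It follows that
$S\cup\{b\}\subseteq\partial_{K\cup\{b\}}(a)$.

For $k\in S'\sm S$, follow a $K$-walk from $a$ until it first meets $b$, and continue
with the short walk from $b$ to $k$. The connection at $b$ is converging, since
$k\notin\partial_K(a)$. So this is a $(K\cup\{b\})$-walk. Hence
$\partial_{K\cup\{b\}}(a)=K\cup\{b\}$, and the same argument applies to $b$.

Only basic pairs are ever accepted. There are thus at most $M^2$ acceptances, $\Ll$
has $O(M^2)$ entries, and $O(M^4)$ tests are made.

\smallskip
\noindent\emph{The skeleton.}
Every basic pair enters $\Ll$, by induction on the size of its set. Indeed, for an arc
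$w\to v$ with $S=\pa(v\downarrow w)$, the entries $(v,S)$ and $(w,\partial_S(w))$ are
accepted, with $K=S$. In particular, $\Ll$ contains every $(v,\pa(v))$. By (P1) and
faithfulness, $a$ and $b$ are nonadjacent if and only if, possibly after exchanging
them, some entry $(a,S)$ with $b\notin S$ satisfies $U_{a|S}\ind X_{S\cup\{b\}}$.

\smallskip
\noindent\emph{The labels.}
Let $w\to v$, and suppose that entries for $w$ and $v$ are accepted with union $K$. We
claim that $K\subseteq\pa(v\downarrow w)$. By (W1), $K=\partial_K(v)$. If $K$ is an
initial segment of $\pa(v)$, the claim holds because $w\notin K$.

Otherwise $K=\pa(u\downarrow v)\cup\{u\}$ for a child $u$ of $v$. Then $\partial_K(w)$
contains the descendant $u$ of $w$. So it equals $\pa(u'\downarrow w)\cup\{u'\}$ for a
child $u'\in K$ of $w$, and acyclicity forces $u'=u$. Now $v$ and $w$ are both parents
of $u$, and the earlier of the two lies in $K$, a contradiction.

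Thus $\pa(v\downarrow w)$ is the largest set $K$ accepted for $\{w,v\}$. The
pair-copula is the law of the corresponding pair of variables.

\smallskip
\noindent\emph{A network.}
Choose a node $z$ that lies in no conditioning set and whose labels can be listed as
$(\{p_k,z\},\{p_1,\dots,p_{k-1}\})$, $k=1,\dots,m$. Every sink qualifies. Give $z$ the
ordered parents $p_1,\dots,p_m$ and delete its labels. The remaining labels are those
of $\St-z$, so the step can be repeated. We obtain a structure with the same labels.

By (P1), the density of $X$ is the product over all labels $(\{w,v\},S)$ of
$f_{S\cup\{w,v\}}f_S/(f_{S\cup\{w\}}f_{S\cup\{v\}})$. The factors assigned to $z$
telescope to the density of $X_z$ given its new parents. Hence the new network has the
law of $X$.
\end{proof}

\begin{remark}
Tests of conditional independence between pairs of variables cannot achieve a
polynomial bound, by an argument of the type used in \cite{ZSU}. For
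$S\subseteq V\sm\{a,b\}$, order the nodes as $S,a,b$ and then the rest, and draw all
forward arcs except $a\to b$. This DAG is restricted, and its only d-separation is
$a\ds b\mid S$. Distinguishing the complete DAG from all of these takes $2^{|V|-2}$
such tests.
\end{remark}

\section{Conclusion}

In an integration-free network with generic pair-copulas, a conditionally dependent
pair has a constant copula exactly when its two conditional margins need no
integration. The simplifying assumption can thus be read from the DAG and its parental
orders, in every dimension.

Three questions are not settled here. Our proof of necessity uses local perturbations
of the pair-copulas, so it does not cover one-parameter families such as Frank's. For
structures that require integration, Proposition~\ref{prop:anchor} is necessary but,
by Remark~\ref{rem:sharp}, not sufficient. Finally, Theorem~\ref{thm:learn} assumes
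exact tests, and we have not studied the sample size that it requires.

\end{document}
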